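\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Inf}{Inf}
\DeclareMathOperator{\dist}{dist}
\newcommand{\eps}{\varepsilon}
\newcommand{\mypar}[1]{\medskip\noindent\textbf{#1}\ }

\title{On Individual and Coalitional Manipulation of Multiwinner Rules:\\
A Quantitative Gibbard--Satterthwaite Theorem for Shortlisting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a quantitative Gibbard--Satterthwaite theorem for multiwinner elections. It applies to every deterministic rule that selects $k$ out of $m\ge3$ candidates from $n$ rankings, when voters have additive utilities drawn independently and uniformly at random. Call a rule decomposable if it splits the candidates into blocks, each of which is either left to a single voter or is a vote between two candidates. If a rule is $\eps$-far from all decomposable rules, then with probability at least $\eps^5/(m^{O(1)}\sqrt n)$ some voter gains by swapping two adjacent candidates. Decomposable rules can resist single voters, but they invite vote trading. If a rule is $\eps$-far both from depending on one voter and from being one vote between two candidates, then with probability at least $\eps^{10}/(m^{O(1)}n)$ some coalition of at most two voters has swaps that make all its members strictly better off. The exponents of $m$ do not depend on $k$, and the dependence on $n$ is optimal in both bounds.
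\end{abstract}

\section{Introduction}

The seven trustees of a library have to shortlist two of four architects $a,b,c,d$. To discourage tactical voting, they fix two duels in advance, $a$ against $b$ and $c$ against $d$, and decide each by majority. No trustee can gain by lying alone. Suppose that $a$ and $c$ both win four to three. Ann values the four architects at $6,5,1,9$, and Ben values them at $1,9,6,5$, so the shortlist is worth $7$ to each of them. Now Ann swaps $a$ and $b$ in her ranking, and Ben swaps $c$ and $d$ in his. The shortlist becomes $\{b,d\}$, which is worth $14$ to each of them.

Could the trustees have chosen a better rule? One hope, going back to Bartholdi, Tovey, and Trick~\cite{BTT}, is a rule whose manipulations are hard to find. Bredereck, Kaczmarczyk, and Niedermeier~\cite{BKN} examined this for coalitions whose members have different additive utilities. For $\ell$-Bloc, where each voter gives a point to her top $\ell$ candidates, they showed that maximizing the total utility is easy, whereas maximizing the utility of the worst-off member is NP-hard. They asked about other scoring rules, about rules aiming at proportionality, and about manipulations that leave no member worse off than sincere voting does.

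We study manipulation for all rules at once, in random elections, and require every manipulator to gain. It turns out that the library example displays essentially all the options. A rule resists single voters only if it is close to a collection of duels and of decisions left to individuals, and such a collection is open to trades like that of Ann and Ben.

\mypar{Our Contributions.}
We consider deterministic rules that select $k$ out of $m\ge3$ candidates from $n$ rankings. Utilities are additive, with independent values uniform in $[0,1]$, so sincere votes follow the impartial culture. Each manipulator only swaps two adjacent candidates.

First, if a rule is $\eps$-far from the \emph{decomposable} rules (Definition~\ref{def:dec}), then some voter can manipulate with probability at least $\eps^5/(m^{O(1)}\sqrt n)$ (Theorem~\ref{thm:one}). The bound is polynomial in $m$ although there are $\binom mk$ outcomes. No symmetry, monotonicity, or efficiency of the rule is assumed.

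Second, for coalitions of at most two voters, the only exceptions left are rules that depend on one voter and rules that consist of one duel. At distance $\eps$ from these, a manipulation exists with probability at least $\eps^{10}/(m^{O(1)}n)$ (Theorem~\ref{thm:two}). Both bounds have the optimal dependence on $n$. Given the other votes, the manipulations can be found with polynomially many evaluations of the rule. So for an efficiently computable rule far from the exceptions, worst-case hardness cannot make the success probability of efficient manipulators negligible.

Third, consider anonymous and neutral rules that tie with probability at most $1/2$ and break ties anonymously. Among them, $\ell$-Bloc has the least probability of being manipulable by a single voter, up to a factor $m^{O(1)}$ (Corollary~\ref{cor:fair}).

Finally, ``decomposable'' cannot be replaced by ``strategyproof'' in Theorem~\ref{thm:one}. We construct one-voter rules that are $m^{-4}$-far from strategyproof and for which swaps succeed with probability only $2^{-\Omega(\sqrt m)}$ (Proposition~\ref{prop:limit}).

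\mypar{Related Work.}
Manipulation of multiwinner rules with additive utilities was introduced by Meir et al.~\cite{MPRZ} and developed in~\cite{OZE,BKN}. Guo, Hu, and Zhang~\cite{GHZ} study how many winners a coalition can displace. These works concern particular families of rules.

For one winner, the theorem of Gibbard~\cite{Gib73} and Satterthwaite~\cite{Sat} was made quantitative by Friedgut, Kalai, Keller, and Nisan~\cite{FKKN} for three candidates, by Isaksson, Kindler, and Mossel~\cite{IKM} for neutral rules, and by Mossel and R\'acz~\cite{MR} in general, with the bound $\eps^{15}/(10^{39}n^{67}m^{166})$. These theorems do not apply with shortlists as alternatives, because they need arbitrary preferences over the alternatives. Indeed, the library's rule is strategyproof, has four outcomes, and has no dictator. We know of no earlier quantitative theorem for general multiwinner rules.

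The closest exact result is due to Barber\`a, Mass\'o, and Neme~\cite{BMN}. They characterize strategyproof choice from a constrained family of sets, when voters report preferences over sets, through a decomposition into independent sections. Our good edges and our row and column terms come from Gibbard's analysis of randomized rules~\cite{Gib77} (see also~\cite{RC}); Proposition~\ref{prop:sum} is a robust form of the linear part of that analysis. Proposition~\ref{prop:line} is in the spirit of the theorem of Friedgut, Kalai, and Naor~\cite{FKN}. We also use an isoperimetric argument of Eldan et al.~\cite{EKLM} and, following~\cite{Mos,MR}, reverse hypercontractivity.

\mypar{Organization.}
Section~\ref{sec:prelim} contains notation and three analytic tools. Section~\ref{sec:model} presents the model and the exceptional rules. Sections~\ref{sec:one} and~\ref{sec:two} treat single voters and coalitions. Table~\ref{tab:results} in Section~\ref{sec:concl} collects the bounds.

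\section{Preliminaries}\label{sec:prelim}

Fix a set $C$ of $m\ge3$ candidates, a set $[n]=\{1,\dots,n\}$ of voters, and $1\le k<m$. A \emph{profile} $P=(P_1,\dots,P_n)$ consists of rankings of $C$. A \emph{rule} $f$ maps each profile to a $k$-subset of $C$, the \emph{shortlist}; tie-breaking is part of $f$. We write $f_a(P)\in\{0,1\}$ for the indicator of $a\in f(P)$.

The utilities $u_i(c)$ are independent and uniform in $[0,1]$, and $u_i(S)=\sum_{c\in S}u_i(c)$. The sincere vote $P_i$ sorts $C$ by decreasing utility, so $P$ is a uniformly random profile. The \emph{distance} between rules $f$ and $f'$ is $\Pr[f(P)\ne f'(P)]$. Norms of functions are $L^2$ norms.

We write $F\lesssim G$ if $F\le m^KG$ for an absolute constant $K$. In particular, the hidden factor never depends on $n$, $k$, or the rule.

A function $\varphi$ of the profile has an orthogonal (Hoeffding) decomposition $\varphi=\sum_{S\subseteq[n]}\varphi^S$, where $\varphi^S$ depends only on the votes in $S$ and has mean zero in each of them. For $J\subseteq[n]$ let $\Inf_J(\varphi)=\sum_{S\cap J\ne\emptyset}\|\varphi^S\|^2$. We often use that a random integer vector differs from its most likely value with probability at most twice the sum of the variances of its coordinates. This follows by comparing two independent copies, and it also holds conditionally.

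\mypar{Swaps and cubes.}
Every voter $i$ draws an independent uniform position $p_i\in[m-1]$. Her \emph{swap} exchanges the candidates at positions $p_i$ and $p_i+1$, which form the pair $e_i$. Let $P^I$ be the profile in which the voters in $I$ have swapped. For fixed $p$, the profiles are partitioned into \emph{cubes} $\{P^I:I\subseteq[n]\}$, with one direction per voter. We regard $p$ as part of the cube. The pairs $e_i$ are constant on a cube, and given the cube, $P$ is a uniform vertex of it.

Let $A$ be a set of voters, possibly depending on the cube. Then $\E_A$ and $\Var_A$ denote the mean and the variance over $\{P^I:I\subseteq A\}$. The map $\varphi\mapsto(\E\Var_A\varphi)^{1/2}$ is a seminorm bounded by $\|\varphi\|$.

For a pair $e$, let $A_J(e)=\{i\in J:e_i=e\}$. This set contains each voter of $J$ with probability $1/\binom m2$, and it is independent of how the voters order $e$. Hence, if $\varphi$ depends only on how the voters order $e$, then
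\begin{equation}\label{eq:noise}
\E\Var_{A_J(e)}\varphi=\sum_S\|\varphi^S\|^2\Pr[S\cap A_J(e)\ne\emptyset]\gtrsim\Inf_J(\varphi).
\end{equation}

\begin{lemma}\label{lem:poinc}
Let $\Lambda$ be a set of pairs of candidates and $A=\{i:e_i\in\Lambda\}$. Let $\mathcal G$ record how the voters order all pairs outside $\Lambda$. Every real- or vector-valued function $\varphi$ of the profile satisfies $\|\varphi-\E[\varphi\mid\mathcal G]\|^2\lesssim\E\Var_A\varphi$.
\end{lemma}
\begin{proof}
Given $\mathcal G$, the votes are independent uniform linear extensions of partial orders. Consider the Markov chain that picks a uniform adjacent pair and, with probability $1/2$, swaps it if the result is a linear extension. For every partial order on $m$ elements its spectral gap is at least $(1-\cos(\pi/m))/(m-1)$ \cite[Table~1 and Section~6]{Wil}. Its transition operator is an average of orthogonal projections, so it has no negative eigenvalue. Thus the chain in which all voters take one independent step obeys the same bound. The Dirichlet form of that chain is $\E\Var_A\varphi$.
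\end{proof}

\mypar{Rows and columns.}
Fix a candidate $a$. For $b\ne a$, let $x_{ib}=1$ if voter $i$ ranks $a$ above $b$, and $x_{ib}=-1$ otherwise. This matrix has \emph{rows} $x_i=(x_{ib})_b$ and \emph{columns} $z_b=(x_{ib})_i$. For a function $\varphi$ of one row $x$, let $\partial_b\varphi$ be its value with $x_b=1$ minus its value with $x_b=-1$. Lemma~\ref{lem:poinc} for one voter, with $\Lambda$ consisting of all pairs or of all pairs but $\{a,c\}$, gives
\begin{equation}\label{eq:poinc}
\Var\varphi\lesssim\sum_b\|\partial_b\varphi\|^2,\qquad
\|\varphi-\E[\varphi\mid x_c]\|^2\lesssim\sum_{b\ne c}\|\partial_b\varphi\|^2 .
\end{equation}
For $\emptyset\ne R\subseteq[n]$ let $\chi_{R,b}=\prod_{i\in R}x_{ib}$. For $b\ne c$ we have $\E x_{ib}x_{ic}=1/3$, so $\langle\chi_{R,b},\chi_{R,c}\rangle=3^{-|R|}$. Therefore
\begin{equation}\label{eq:gram}
\Big\|\sum_b\lambda_b\chi_{R,b}\Big\|^2\ge\frac23\sum_b\lambda_b^2\qquad\text{for all real }\lambda_b .
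\end{equation}

\mypar{Two inequalities on the Boolean cube.}
The case $r=1$ of the next lemma is the robust form~\cite{KMS} of Talagrand's inequality~\cite{Tal}. We follow the proof in~\cite{EKLM}, which extends to $r=2$.

\begin{lemma}\label{lem:cube}
Let $\Phi\colon\{\pm1\}^n\to\{0,1\}$, let $r\in\{1,2\}$, and let $A_1,\dots,A_r\subseteq[n]$ be disjoint. Call an $r$-dimensional face with one direction in each $A_s$ \emph{active} if the alternating sum of $\Phi$ over it is nonzero. Assign each active face to one of its vertices, and let $N(y)$ be the number of faces assigned to $y$. Then
\[
\sum_{S\text{ meets every }A_s}\widehat\Phi(S)^2=O\big(\E\sqrt N\big).
\]
\end{lemma}
\begin{proof}
Let $T$ range over the sets consisting of one element of each $A_s$. Let $N_T(y)$ indicate that the face through $y$ with directions $T$ is assigned to $y$. Then $|\widehat\Phi(T)|$ is at most the fraction of faces with directions $T$ that are active, which is $2^r\E N_T$. By Parseval's identity and the triangle inequality,
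\[
\sum_T\widehat\Phi(T)^2\le\Big(\sum_T\widehat\Phi(T)^2\Big)^{1/2}\le2^r\E\sqrt N .
\]
Now keep each coordinate of $A_s$ free with probability $1/d_s$, fix all other coordinates at random, and apply this inequality to the restriction. The expected left side is the sum of $\widehat\Phi(S)^2$ times the probability that each $S\cap A_s$ has exactly one free element. That probability is at least $e^{-2r}$ when $d_s\le|S\cap A_s|<2d_s$ for all $s$. By Jensen's inequality, the expected right side is at most $2^r(\prod_sd_s)^{-1/2}\E\sqrt N$. Sum over all powers of two $d_s$.
\end{proof}

The following is an inequality of the type introduced by Borell~\cite{Bor}.

\begin{lemma}\label{lem:rev}
Let $t$ be uniform in $[0,1]^n$. Given $t$, let $z$ have independent signs, the $i$th being $1$ with probability $t_i$. Every $\varphi\colon\{\pm1\}^n\to[0,\infty)$ satisfies $\E\log\E[\varphi(z)\mid t]\ge\frac32\log\E\varphi(z)^{2/3}$.
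\end{lemma}
\begin{proof}
By monotone convergence, assume $\varphi>0$. For $n=1$ this is the classical inequality between the identric mean and the power mean of order $2/3$~\cite{Sto}:
\[
\int_0^1\log(t\alpha+(1-t)\alpha')\,dt\ge\tfrac32\log\tfrac12\big(\alpha^{2/3}+\alpha'^{2/3}\big)\qquad(\alpha,\alpha'>0).
\]
For $n>1$, let $\psi_\pm$ be the mean of $\varphi$ given $t_1,\dots,t_{n-1}$, with the last sign set to $\pm1$. By the case $n=1$, the left side is at least $\E\Theta(\log\psi_+,\log\psi_-)$, where $\Theta(s,s')=\frac32\log\frac12(e^{2s/3}+e^{2s'/3})$. As $\Theta$ is convex and increasing, Jensen's inequality and induction finish the proof.
\end{proof}

\section{Model for Manipulation in Random Elections}\label{sec:model}

\subsection{Manipulating by Swaps}

\begin{definition}
A nonempty set $I$ of voters \emph{manipulates} if $u_i(f(P^I))>u_i(f(P))$ for all $i\in I$. Let $X$ be the number of voters who manipulate alone. Let $Y$ be the number of pairs $\{i,j\}$ of voters such that at least one of $\{i\}$, $\{j\}$, and $\{i,j\}$ manipulates.
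\end{definition}

Consider an edge of a cube along which a voter moves $a$ just below $b$. The edge is \emph{good} if the shortlist stays the same or changes by replacing $a$ with $b$. Otherwise it is \emph{bad}. This does not depend on the orientation of the edge. A voter never gains along a good edge.

\begin{lemma}\label{lem:gain}
In the following, probabilities are conditional on $P$ and $p$.
\begin{enumerate}
\item[(a)] A bad edge in direction $i$ has an endpoint at which $i$ manipulates with probability at least $1/6$.
\item[(b)] Suppose that a square in directions $i,j$ has four good edges, that $e_i\cap e_j=\emptyset$, and that the shortlist changes in both directions. Then at some corner $\{i,j\}$ manipulates with probability at least $1/4$.
\end{enumerate}
\end{lemma}
\begin{proof}
Given a voter's ranking, the gaps between her consecutive utilities are distributed as independent standard exponential variables $\zeta_1,\dots,\zeta_{m-1}$ times a common positive factor.

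(a) Let $P,P'$ be the endpoints and $q=p_i$. Let $\kappa_s$ be the number of members of $f(P')$ among the top $s$ candidates of $P_i$, minus the corresponding number for $f(P)$. Use the same gaps at both endpoints, and put $W=\sum_{s\ne q}\kappa_s\zeta_s$. By summation by parts, the gains at $P$ and $P'$ have the signs of $W+\kappa_q\zeta_q$ and $-W-\kappa'\zeta_q$, for some $\kappa'$ with $|\kappa'-\kappa_q|\le2$. If neither is positive, then $W$ lies in an interval of length at most $2\zeta_q$ determined by $\zeta_q$.

Suppose that $\kappa_s\ne0$ for some $s\ne q$. Conditioning on all variables but $\zeta_s$ bounds the probability of this event by $\E(1-e^{-2\zeta_q})=2/3$, which proves the claim. Otherwise the two shortlists differ only within $e_i$. Since the edge is bad, the candidate moved down replaces the one moved up, and $i$ always gains.

(b) At every corner, the shortlist contains exactly the member of $e_i$ that $i$ ranks higher and exactly the member of $e_j$ that $j$ ranks higher. The rest of it is constant. Take the corner at which $i$ and $j$ disagree on both pairs. When both swap, $i$ loses the gap at position $p_i$ and gains a sum of gaps that includes a different one. So she gains with probability at least $1/2$. The same holds independently for $j$.
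\end{proof}

Suppose that, given $P$ and $p$, each of $N\geq1$ specified voters manipulates with probability at least $1/6$. If $N'$ of them do, then $\sqrt X\ge N'/\sqrt N$. Hence
\begin{equation}\label{eq:charge}
\E\big[\sqrt X\mid P,p\big]\ge\sqrt N/6 .
\end{equation}
The same holds for $Y$ and $N$ specified pairs.

\begin{lemma}\label{lem:bad}
Let $\E\sqrt X\le\delta$.
\begin{enumerate}
\item[(a)] If a Boolean function $\Phi$ of the profile is constant along all good edges with directions in $A$, then $\E\Var_A\Phi=O(\delta)$.
\item[(b)] If $\beta_i$ is the fraction of bad edges in direction $i$ of the cube, then $\E(\sum_i\beta_i^2)^{1/2}\le12\delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Assign each bad edge to an endpoint given by Lemma~\ref{lem:gain}(a), and let $N$ count the edges assigned to $P$. By~\eqref{eq:charge}, $\E\sqrt N\le6\delta$. Lemma~\ref{lem:cube} with $r=1$, applied in each cube, gives~(a). In a cube, $\beta_i$ is twice the probability that the edge at $P$ in direction $i$ is assigned to $P$. The triangle inequality gives~(b).
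\end{proof}

\subsection{Decomposable Rules}

\begin{definition}\label{def:dec}
A rule $f$ is \emph{decomposable} if $C$ can be partitioned into blocks $B$ of the following two kinds.
\begin{itemize}
\item \emph{Delegated block:} $f(P)\cap B$ has a fixed size and depends only on how one fixed voter, the \emph{owner}, orders $B$.
\item \emph{Duel:} $|B|=2$, and $f(P)\cap B$ is a single candidate that depends only on how the voters order $B$.
\end{itemize}
A rule is \emph{degenerate} if it depends on at most one vote, or if it is decomposable and $f(P)\cap B$ is constant for all blocks but at most one.
\end{definition}

The library's rule is decomposable but not degenerate. A rule is \emph{strategyproof} if no voter ever gains by any insincere vote. A decomposable rule is strategyproof if, for instance, its duels are decided by majority and its owners get their favorite members of their blocks. So rules of this form have to be excepted from any lower bound for single voters.

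\subsection{Limits of Approximation by Strategyproof Rules}

Like the exceptional classes in~\cite{FKKN,IKM}, ours contain some manipulable rules. For one winner, Mossel and R\'acz~\cite{MR} showed that it suffices to except the strategyproof rules. For shortlists this fails.

\begin{proposition}\label{prop:limit}
For infinitely many $m$ there are $k$ and a one-voter rule with $\Pr[X>0]\le2^{-\Omega(\sqrt m)}$ whose distance from every strategyproof rule is at least $m^{-4}$.
\end{proposition}
\begin{proof}
Take the grid graph on $\{-L,\dots,L+1\}^2$ with central square $T=[0,1]^2$. Join an apex to all boundary vertices. This gives a plane graph $\Gamma$ whose faces have at most four edges. Add $L$ parallel copies of each side of $T$. The candidates are the $m=\Theta(L^2)$ edges.

A cycle is \emph{winding} if it avoids the apex and crosses the ray $\{(s,\frac12):s\ge\frac12\}$ an odd number of times. Let $\rho(U)$ be the size of a spanning forest of $U\subseteq C$, plus one if $U$ contains a winding cycle. Adding an edge raises $\rho$ by $0$ or $1$. The rule $f$ selects $c$ if $\rho(U+c)>\rho(U)$, where $U$ is the set ranked above $c$. It selects $k=\rho(C)$ candidates, and $k$ is the number of vertices.

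\mypar{Swaps rarely succeed.}
Let a ranking start with a set $U$, followed by $a$ and $b$. Swapping $a$ and $b$ is bad only if $\rho(U)=\rho(U+a)=\rho(U+b)<\rho(U+a+b)$. Then each of $a$ and $b$ closes a cycle with $U$, and $U+a+b$ contains a winding cycle while $U+a$ and $U+b$ do not. The component of this cycle in $U+a+b$ contains the apex. Otherwise the cycle would be a sum modulo two of apex-free cycles of $U+a$ and $U+b$, each crossing the ray evenly. The cycle surrounds the center and is thus connected to the boundary within the grid, so $U+a+b$ contains a grid path with $L$ edges.

Let $W$ be the set of candidates of utility at least $0.9$. Except with probability $4\cdot0.9^L$, it contains a copy of each side of $T$, and hence a winding cycle. In that case $U+a+b\subseteq W$, since $W$ is a prefix of the ranking. But $W$ contains a grid path with $L$ edges with probability at most $(2L+2)^24^L10^{4-L}$. Both probabilities are $2^{-\Omega(L)}$.

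\mypar{Distance from strategyproofness.}
A strategyproof rule $f'$ has no bad edge, by Lemma~\ref{lem:gain}(a). So $f'_c$ depends only on the set ranked above $c$, and it is nonincreasing in this set. Rank a spanning tree of $\Gamma$ first. The other edges of $\Gamma$ form a spanning tree of the dual graph. Root it at $T$ and rank these edges next, from the leaves to the root. Rank the parallel copies last. Every candidate after the first $k-1$ completes either a face other than $T$ or a parallel pair.

Now $f'$ selects one such candidate $c$. Let $U$ be the rest of that face or pair, so $|U|\le3$. Whenever the set above $c$ is exactly $U$, the rule $f'$ selects $c$ and $f$ does not. This event has probability at least $m^{-4}$.
\end{proof}

\section{Manipulation by Single Voters}\label{sec:one}

\begin{theorem}\label{thm:one}
There is an absolute constant $K$ such that the following holds for all $m\ge3$, $1\le k<m$, and $n\ge1$. If a rule has distance at least $\eps$ from every decomposable rule, then, under independent uniform additive utilities,
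\[
\E\sqrt X\ge\eps^5/m^K .
\]
In particular, some voter manipulates with probability at least $\eps^5/(m^K\sqrt n)$, and a uniformly random voter manipulates with probability at least $\eps^5/(m^Kn)$.
\end{theorem}

The last sentence follows from $\sqrt X\le\min\{X,\sqrt n\}$. Throughout Sections~\ref{sec:sum} to~\ref{sec:blocks}, let $\delta>0$ be any upper bound on $\E\sqrt X$ and let $\gamma=\delta^{1/5}$. We find a decomposable rule at distance $\lesssim\gamma$ from $f$. We may assume that $\delta\le m^{-K_0}$ for a large absolute constant $K_0$, since otherwise any decomposable rule will do.

\subsection{Membership Is Nearly a Sum of Row and Column Terms}\label{sec:sum}

Let $T_a$ denote conditional expectation given all comparisons involving $a$. It acts on each voter separately. Let $V_a$ be the space of mean-zero functions of one voter's comparisons involving $a$. Rows and columns always refer to the candidate $a$.

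\begin{lemma}\label{lem:angle}
If $b\ne a$, $R\ne\emptyset$, and $v\in V_a^{\otimes R}$, then $\dist(v,\mathbb R\chi_{R,b})^2\le\frac43\|v-T_bv\|^2$.
\end{lemma}
\begin{proof}
Consider one voter, conditioned on ranking $a$ above $b$; the other case is symmetric. Let $U$ be the set above $a$ and $U'$ the set below $b$. These subsets of $C\setminus\{a,b\}$ encode the comparisons involving $a$ and $b$, respectively. The pair $(U,U')$ is exchangeable, as one sees by reversing the ranking and interchanging $a$ and $b$. For $D\subseteq C\setminus\{a,b\}$,
\[
\Pr[D\subseteq U'\mid U]=\frac{\mathbf 1[D\cap U=\emptyset]}{|D|+1}
=\frac1{|D|+1}\sum_{D'\subseteq D}(-1)^{|D'|}\mathbf 1[D'\subseteq U].
\]
So the operator $\varphi\mapsto\E[\varphi(U')\mid U]$ is triangular in the basis $\mathbf 1[D\subseteq\cdot\,]$, with eigenvalues $(-1)^{|D|}/(|D|+1)$. The self-adjoint operator $T_aT_bT_a$ acts as its square.

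It follows that on $V_a$ the operator $T_aT_bT_a$ fixes $x_b$ and has all other eigenvalues in $[0,\frac14]$. On $V_a^{\otimes R}$ it therefore fixes $\chi_{R,b}$ and has all other eigenvalues in $[0,\frac14]$. Finally, $\|v-T_bv\|^2=\|v\|^2-\langle v,T_aT_bT_av\rangle$.
\end{proof}

\begin{proposition}\label{prop:sum}
Fix $a\in C$ and let $r_i=\E[f_a\mid x_i]-\E f_a$. There are multilinear polynomials $h_b$, with all monomials of degree at least two, such that
\[
G=\E f_a+\sum_ir_i(x_i)+\sum_{b\ne a}h_b(z_b)\quad\text{satisfies}\quad\|f_a-G\|^2\lesssim\delta .
\]
Moreover, writing $s^-=\max\{-s,0\}$, we have $\sum_{i,b}\|(\partial_br_i)^-\|^2\lesssim\delta$.
\end{proposition}
\begin{proof}
Let $g_c=T_cf_c$. A good edge whose pair does not contain $c$ preserves $f_c$. So Lemmas~\ref{lem:poinc} and~\ref{lem:bad}(a) give
\begin{equation}\label{eq:local}
\|f_c-g_c\|^2\lesssim\delta\qquad(c\in C).
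\end{equation}
Since $\sum_cf_c=k$, the function $\eta=\sum_cg_c-k$ has $\|\eta\|^2\lesssim\delta$. For $S\ne\emptyset$ we have $\eta^S=\sum_cg_c^S$ and $g_c^S\in V_c^{\otimes S}$. Also $g_a^{\{i\}}=r_i$. By orthogonality, the first claim follows once we show that
\begin{equation}\label{eq:level}
\dist\big(g_a^S,\ \operatorname{span}_b\chi_{S,b}\big)^2\lesssim\|\eta^S\|^2\qquad\text{whenever }|S|\ge2 .
\end{equation}

\mypar{Interactions between voters.}
Fix $i\in S$ and let $R=S\setminus\{i\}$. View $g_a^S$ as a function $v$ of the row $x=x_i$ with values in $V_a^{\otimes R}$. Suppose that $i$ ranks $a$ directly above $b$ and swaps them. For $c\notin\{a,b\}$, the function $g_c^S$ does not change. The change of $g_b^S$ lies in $V_b^{\otimes R}$, so it is annihilated by $\mathrm{Id}-T_b$ acting on the voters in $R$. Thus $\|(\mathrm{Id}-T_b)\partial_bv(x)\|$ is at most the norm of the change of $\eta^S$. Given the entries of $x$ other than $x_b$, candidate $a$ is directly above $b$ with probability $1/m$. Lemma~\ref{lem:angle} yields
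\[
\E_x\dist(\partial_bv(x),\mathbb R\chi_{R,b})^2\lesssim\|\eta^S\|^2 .
\]
Write $v(x)=w(x)+\sum_c\psi_c(x)\chi_{R,c}$, with $w(x)$ orthogonal to all $\chi_{R,c}$. By~\eqref{eq:gram},
\[
\dist(\partial_bv(x),\mathbb R\chi_{R,b})^2\ge\|\partial_bw(x)\|^2+\frac23\sum_{c\ne b}(\partial_b\psi_c(x))^2 .
\]
The functions $w$ and $\psi_c$ have mean zero because $v$ does. So~\eqref{eq:poinc} gives $\|w\|^2\lesssim\|\eta^S\|^2$ and $\|\psi_c-\lambda_cx_c\|^2\lesssim\|\eta^S\|^2$ for some real $\lambda_c$. As $x_c\chi_{R,c}=\chi_{S,c}$, this proves~\eqref{eq:level}.

\mypar{Monotonicity.}
In a cube with $a\in e_i$, let $\mu_i$ be the average change of $f_a$ when $i$ moves $a$ up. Put $\mu_i=0$ if $a\notin e_i$. Then $\mu_i^-\le\beta_i$, and $\sum_i\mu_i^2\le1$ by Parseval's identity. Lemma~\ref{lem:bad}(b) gives $\E\sum_i(\mu_i^-)^2\le12\delta$.

Condition on the two rankings that voter $i$ has in the cube. If $a\in e_i$, the mean of $\mu_i$ is the corresponding change of $f_a^{\{i\}}$. By Jensen's inequality, these changes obey the same bound as the $\mu_i$. Since $\sum_i\|f_a^{\{i\}}-r_i\|^2\lesssim\delta$ by~\eqref{eq:local}, we obtain
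\[
\sum_{i,b}\E\big[\mathbf 1[e_i=\{a,b\}]\,((\partial_br_i)^-)^2\big]\lesssim\delta .
\]
Given the entries of $x_i$ other than $x_{ib}$, the event $e_i=\{a,b\}$ has probability at least $m^{-2}$. The second claim follows.
\end{proof}

\subsection{One Voter or One Pair Decides}

So far we have mainly used that the shortlist has a fixed size. We now exploit that $G$ is close to a function with only two values.

\begin{proposition}\label{prop:line}
For every $a\in C$ there is a Boolean function $\varphi_a$ of a single row or of a single column with $\Pr[f_a\ne\varphi_a]\lesssim\gamma$.
\end{proposition}
\begin{proof}
It suffices to find a real-valued such function at squared distance $\lesssim\gamma$ from $f_a$, and to round it. Let $\tau_i=r_i(1,\dots,1)-r_i(-1,\dots,-1)$. This is the probability that $a$ is selected when $i$ ranks it first, minus that probability when $i$ ranks it last.

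\mypar{Case 1: $\tau_i\ge1-\gamma$ for some $i$.}
Write $G=\E f_a+r_i+G_0+\sum_bx_{ib}w_b$. Here $G_0$ and the $w_b$ are mean-zero functions of the other votes, and $w_b$ depends only on column $b$. The events that $i$ ranks $a$ first and last have probability $1/m$ each, and on either event $f_a$ has conditional variance at most $\gamma$. Hence $\|G_0\pm\sum_bw_b\|^2\lesssim\gamma$ for both signs. So $\|G_0\|^2\lesssim\gamma$ and $\|\sum_bw_b\|^2\lesssim\gamma$. Applying~\eqref{eq:gram} to each Hoeffding component gives $\sum_b\|w_b\|^2\lesssim\gamma$. Thus $\|f_a-\E f_a-r_i\|^2\lesssim\gamma$.

\mypar{Case 2: $\tau_i<1-\gamma$ for all $i$.}
We first show that the row terms are nearly linear, and then that only one column matters.

Let $\omega_{ib}(x)=\dist(\partial_br_i(x),[0,1-\gamma])$. Move $a$ from the bottom to the top of a random ranking of the other candidates. The $m-1$ increments of $r_i$ sum to $\tau_i$. So the distance of each increment from $[0,1-\gamma]$ is at most the sum of the negative parts of all increments. When $a$ passes $b$, the remaining signs have the same distribution as in a uniform ranking. By Proposition~\ref{prop:sum},
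\begin{equation}\label{eq:omega}
\sum_{i,b}\|\omega_{ib}\|^2\le m^2\sum_{i,b}\|(\partial_br_i)^-\|^2\lesssim\delta .
\end{equation}

Fix distinct $b,c\ne a$. Draw fresh utilities of $b$ and of $c$ for all voters. Using the old or the new utilities for each of the two candidates gives four uniform profiles. Let $\Delta$ denote the alternating sum over them. All column terms cancel, so $\Delta G=\sum_iD_i$ with $D_i=\Delta r_i$. The $D_i$ are independent and symmetric. Moreover, $D_i=0$ unless both $x_{ib}$ and $x_{ic}$ change, in which case $|D_i|=|\partial_b\partial_cr_i(x_i)|$. Both change with probability $\int_0^1(2t(1-t))^2dt=2/15$.

Since $\Delta f_a$ is an integer,
\[
1-\prod_i\E\cos(2\pi D_i)=1-\E\cos(2\pi\Delta G)\le2\pi^2\E(\Delta G-\Delta f_a)^2\lesssim\delta .
\]
Every factor is at least $11/15$, and $\delta$ is small. Taking logarithms and using $1-\cos(2\pi s)\ge8\dist(s,\mathbb Z)^2$, we get
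\begin{equation}\label{eq:integer}
\sum_i\E\dist(D_i,\mathbb Z)^2\lesssim\delta .
\end{equation}
Let $\Omega_i$ be the sum of the values of $\omega_{ib}$ before and after resampling $c$. Then $|D_i|\le1-\gamma+\Omega_i$. This implies
\[
\gamma|D_i|\le\dist(D_i,\mathbb Z)+\Omega_i .
\]
Indeed, the right side is at least $|D_i|$ if $|D_i|\le\frac12$, at least $\gamma$ if $\frac12<|D_i|\le1$, and at least $|D_i|-1+\gamma$ if $|D_i|>1$. By~\eqref{eq:omega} and~\eqref{eq:integer}, $\sum_i\E D_i^2\lesssim\delta/\gamma^2=\gamma^3$.

Given $P_i$, both signs change with probability at least $1/((m+1)(m+2))$, because each fresh utility takes a uniform rank among those drawn before it. Hence $\sum_i\|\partial_b\partial_cr_i\|^2\lesssim\gamma^3$. Put $\lambda_{ib}=\frac12\E\partial_br_i$. Two applications of~\eqref{eq:poinc} give
\[
\sum_i\Big\|r_i-\sum_b\lambda_{ib}x_{ib}\Big\|^2\lesssim\sum_{i,b}\Var(\partial_br_i)\lesssim\gamma^3 .
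\]
The errors of different voters are orthogonal. Moving the linear and constant terms into the columns, we obtain
\begin{equation}\label{eq:columns}
\|f_a-H\|^2\lesssim\gamma^3\qquad\text{for some }H=\sum_{b\ne a}H_b(z_b).
\end{equation}

Let $q_b$ be the probability that $H_b$ deviates from a fixed median by at least $1/4$. Let $z_b'$ be column $b$ after resampling $b$. Corresponding entries of $z_b$ and $z_b'$ have correlation $1/3$, so $\Var H_b\le\E(H_b(z_b)-H_b(z_b'))^2$. By~\eqref{eq:columns}, this difference is at squared distance $\lesssim\gamma^3$ from the change of $f_a$, which lies in $\{0,\pm1\}$. Therefore
\begin{equation}\label{eq:varH}
\Var H_b\lesssim\gamma^3+\Pr\big[|H_b(z_b)-H_b(z_b')|\ge\tfrac12\big]\le\gamma^3+2q_b .
\end{equation}

There are sets $Z_b^+,Z_b^-\subseteq\{\pm1\}^n$, whose measures have product at least $q_b/4$, such that the values of $H_b$ on $Z_b^+$ exceed those on $Z_b^-$ by at least $1/4$. For one of them take the more likely of the two tails defining $q_b$, and for the other take the opposite side of the median, including the median. For $b\ne c$, consider the event
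\[
z_b\in Z_b^+,\quad z_b'\in Z_b^-,\quad z_c\in Z_c^+,\quad z_c'\in Z_c^- .
\]
On this event, resampling first $b$ and then $c$ lowers $H$ twice by at least $1/4$. Two of the three profiles have the same value of $f_a$, so $|f_a-H|\ge1/8$ at one of them. By~\eqref{eq:columns}, the event has probability $\lesssim\gamma^3$.

On the other hand, given $t=(u_i(a))_i$, the four columns are independent and distributed as in Lemma~\ref{lem:rev}. By Jensen's inequality and that lemma, the probability is
\[
\E\prod_Z\Pr[Z\mid t]\ge\exp\Big(\sum_Z\E\log\Pr[Z\mid t]\Big)\ge(q_bq_c/16)^{3/2},
\]
where $Z$ ranges over the four sets. Thus $q_bq_c\lesssim\gamma^2$, and all $q_b$ except the largest are $\lesssim\gamma$. By~\eqref{eq:varH} and~\eqref{eq:columns}, $f_a$ is at squared distance $\lesssim\gamma$ from a function of the remaining column.
\end{proof}

\subsection{Assembling the Blocks}\label{sec:blocks}

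\begin{proof}[Proof of Theorem~\ref{thm:one}]
Take the functions $\varphi_a$ from Proposition~\ref{prop:line}. In this proof, \emph{almost always} means except with probability $\lesssim\gamma$.

\mypar{Duels.}
Suppose that $\varphi_a$ is a function of how the voters order $e=\{a,b\}$. Good edges with pair $e$ preserve $f_a+f_b$. Lemma~\ref{lem:bad}(a), applied to the indicators of $f_a+f_b\ge1$ and $f_a+f_b\ge2$, gives
\[
\E\Var_{A_J(e)}(\varphi_a+\varphi_b)\lesssim\gamma\qquad\text{for every }J\subseteq[n].
\]
If $\varphi_b$ is also a function of how the voters order $e$, take $J=[n]$. By~\eqref{eq:noise}, $\varphi_a+\varphi_b$ almost always equals a constant. If the constant is $1$, replace $\varphi_b$ by $1-\varphi_a$ and make $e$ a duel. If it is $0$ or $2$, replace both functions by constants.

Otherwise, $\varphi_b$ depends on one voter $i$ or on a pair other than $e$. In the latter case choose $i$ arbitrarily. For $J=[n]\setminus\{i\}$, the function $\varphi_b$ is constant in the directions $A_J(e)$. By~\eqref{eq:noise}, $\Inf_J(\varphi_a)\lesssim\gamma$. So we can replace $\varphi_a$ by a Boolean function of $P_i$ that almost always agrees with it.

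We make all replacements simultaneously, with reference to the original functions. Every candidate outside the duels now depends on at most one voter.

\mypar{Delegated blocks.}
Partition these candidates into at most $m$ sets $B_i$, where $B_i$ depends only on voter $i$. Let $F_i(P_i)=\{a\in B_i:\varphi_a=1\}$. Almost always $f(P)\cap B_i=F_i$ for all $i$, and $\sum_i|F_i|=k-d$, where $d$ is the number of duels. The largest atom of a sum of independent variables is at most the largest atom of each summand. So $|F_i|$ almost always equals a constant $k_i$. Since $\gamma$ is small, $\sum_ik_i=k-d$. Modify $F_i$ so that it always has size $k_i$.

Consider a swap of voter $i$ with $e_i\not\subseteq B_i$. If its edge is good, it either preserves $f(P)\cap B_i$ or changes the size of this set. So the swap changes $F_i$ only if the edge is bad or $F_i\ne f\cap B_i$ at an endpoint. By Lemma~\ref{lem:bad}(b), this has probability $\lesssim\gamma$. Apply Lemma~\ref{lem:poinc} to the indicator vector of $F_i$, with $\Lambda$ the pairs not contained in $B_i$. It shows that $F_i$ almost always equals its most likely value given how $i$ orders $B_i$.

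These most likely values, together with the duels, define a decomposable rule at distance $\lesssim\gamma$ from $f$. Hence $\eps\lesssim\delta^{1/5}$.
\end{proof}

\subsection{Symmetric Rules: $\ell$-Bloc Is Nearly the Least Manipulable}

Rules such as $\ell$-Bloc, $k$-Borda, Chamberlin--Courant, and Monroe are usually defined as \emph{correspondences}, which return a family of tied shortlists. They are \emph{anonymous} and \emph{neutral}, that is, symmetric in the voters and in the candidates.

\begin{corollary}\label{cor:fair}
Let $n\ge2$. Suppose that an anonymous and neutral correspondence returns a unique shortlist with probability $\pi$, and let $f$ break its ties anonymously, for example lexicographically. Then $f$ has distance $\gtrsim\pi$ from every decomposable rule, and $\Pr[X>0]\gtrsim\pi^5/\sqrt n$. For $\ell$-Bloc with $1\le\ell<m$, the probability that there is a tie or that some voter can change the shortlist by any vote is $O(m^{5/2}/\sqrt n)$.
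\end{corollary}
\begin{proof}
Let a decomposable rule be at distance $\theta$ from $f$. Consider a delegated block $B$ with outcome $F(P_i)$, and a voter $j\ne i$. By anonymity, $f(P)\cap B$ also equals $F(P_j)$ except with probability $\theta$. Hence $F$ is constant except with probability $2\theta$. So $f$ is within $\theta'=(2m+1)\theta$ of a rule made of duels and constant blocks.

Let $\mathcal U$ be the event that the shortlist is unique. If there is a duel $e$, then $\Pr[\mathcal U\text{ and }|f(P)\cap e|\ne1]\le\theta'$. By neutrality this holds for every pair $e$. Among any three candidates, some pair has $|f(P)\cap e|\ne1$, so $\pi\le3\theta'$. If there is no duel, then $\Pr[\mathcal U\text{ and }f(P)\ne S]\le\theta'$ for one $k$-set $S$, and hence for all. So $\pi\le2\theta'$. Theorem~\ref{thm:one} now applies.

Under $\ell$-Bloc, the score difference of two candidates is a sum of $n$ independent symmetric variables in $\{0,\pm1\}$, each nonzero with probability at least $2/m$. It takes any given value with probability $O(\sqrt{m/n})$. If all score differences exceed $2$ in absolute value, then there is no tie and no voter can change the shortlist. A union bound finishes the proof.
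\end{proof}

\section{Coalitional Manipulation}\label{sec:two}

\subsection{Two Voters Can Trade}

Theorem~\ref{thm:one} reduces the question to rules close to a decomposable one. Unless that rule is nearly degenerate, it has two blocks influenced by two disjoint sets of voters. We use these to find trades under the original rule.

\begin{theorem}\label{thm:two}
There is an absolute constant $K$ such that the following holds for all $m\ge3$, $1\le k<m$, and $n\ge2$. If a rule has distance at least $\eps$ from every degenerate rule, then, under independent uniform additive utilities,
\[
\E\sqrt Y\ge\eps^{10}/m^K .
\]
In particular, some coalition of at most two voters manipulates with probability at least $\eps^{10}/(m^Kn)$, and a uniformly random pair of voters contains such a coalition with probability at least $\eps^{10}/(m^Kn^2)$.
\end{theorem}
\begin{proof}
The last sentence follows from $\sqrt Y\le\min\{Y,n\}$. Let $\theta=\eps^2/m^{K_1}$, where $K_1\ge1$ is an absolute constant chosen below. If $f$ has distance at least $\theta$ from all decomposable rules, then Theorem~\ref{thm:one} and $Y\ge X/2$ give the claim. Otherwise, let $f^*$ be a decomposable rule within distance $\theta$ of $f$. It has distance at least $\eps/2$ from all degenerate rules.

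\mypar{Choosing two blocks.}
Put $v_c=\Var f^*_c$ and $w_{c,S}=\|(f^*_c)^S\|^2$. Let $a$ maximize $v_a$, let $B$ be its block, and let $i$ maximize $w_{a,\{i\}}$. For $c\notin B$ let
\[
M_c=v_av_c-\sum_jw_{a,\{j\}}w_{c,\{j\}} .
\]
By the choice of $i$, we have $w_{a,\{j\}}\le v_a/2$ for $j\ne i$, and
\[
M_c\ge(v_a-w_{a,\{i\}})\,v_c,\qquad M_c\ge\tfrac12v_a\,(v_c-w_{c,\{i\}}).
\]
Fixing all blocks but $B$ at their most likely outcomes gives a degenerate rule. So some $c\notin B$ has $v_c\gtrsim\eps$, and hence $v_a\gtrsim\eps$. Taking the most likely shortlist given $P_i$ also gives a degenerate rule. So some candidate $d$ has $v_d-w_{d,\{i\}}\gtrsim\eps$.

If $d\notin B$, then $M_d\gtrsim\eps^2$. If $d\in B$, then $B$ is not delegated, since its owner would be $i$ and then $v_d=w_{d,\{i\}}$. So $B$ is a duel, $v_a-w_{a,\{i\}}=v_d-w_{d,\{i\}}$, and $M_c\gtrsim\eps^2$. In either case there is a candidate, which we call $c$ from now on, in a block $B'\ne B$ with $M_c\gtrsim\eps^2$.

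\mypar{Choosing two sets of voters.}
The number $M_c$ is the sum of $w_{a,S}w_{c,S'}$ over all $S,S'$ that contain distinct voters $j\in S$ and $j'\in S'$. A uniformly random set $J\subseteq[n]$ contains $j$ but not $j'$ with probability $1/4$. So for some $J$, with complement $\bar J$,
\[
\Inf_J(f^*_a)\,\Inf_{\bar J}(f^*_c)\gtrsim\eps^2 .
\]
There is a pair $e\subseteq B$ such that $A=A_J(e)$ satisfies $\E\Var_Af^*_a\gtrsim\Inf_J(f^*_a)$. If $B$ is a duel, this is~\eqref{eq:noise}. If $B$ is delegated, its owner lies in $J$, and it follows from Lemma~\ref{lem:poinc} because only swaps within $B$ affect $f^*_a$. Choose $e'\subseteq B'$ and $A'=A_{\bar J}(e')$ for $f^*_c$ in the same way.

Let $\Pi=(\mathrm{Id}-\E_A)(\mathrm{Id}-\E_{A'})$. On each cube, this is the orthogonal projection onto the characters that meet both $A$ and $A'$. As $f^*_a$ is constant in the directions $A'$, and $f^*_c$ in the directions $A$,
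\[
\|\Pi(f^*_af^*_c)\|^2=\E\big[\Var_Af^*_a\cdot\Var_{A'}f^*_c\big].
\]
The first factor is determined by $A$ and by the voters' orders on $B$. The second is determined by $A'$ and by their orders on $B'$. For a voter $j\in J$, the order on $B'$ is independent of the order on $B$ together with the event $e_j=e$, as one sees by renaming the members of $B'$. The symmetric statement holds for $j\in\bar J$. Thus the two factors are independent, and $\|\Pi(f^*_af^*_c)\|^2\gtrsim\eps^2$.

The hidden factor does not depend on $K_1$, and $\|f_af_c-f^*_af^*_c\|^2\le\theta$. For $K_1$ large enough we conclude that
\begin{equation}\label{eq:mixed}
\|\Pi(f_af_c)\|^2\gtrsim\eps^2 .
\end{equation}

\mypar{Finding the trades.}
Consider a square with directions $j\in A$ and $j'\in A'$ that is active for $\Phi=f_af_c$. If it has a bad edge, Lemma~\ref{lem:gain}(a) applies. Otherwise $f_a$ is constant in direction $j'$ because $a\notin e'$, and $f_c$ is constant in direction $j$ because $c\notin e$. The alternating sum of $\Phi$ is then the product of the change of $f_a$ in direction $j$ and the change of $f_c$ in direction $j'$. Both are nonzero, so Lemma~\ref{lem:gain}(b) applies.

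In both cases the square has a corner at which $\{j,j'\}$ is counted in $Y$ with probability at least $1/6$. Assign the square to this corner. Lemma~\ref{lem:cube} with $r=2$, together with~\eqref{eq:charge} for $Y$ and~\eqref{eq:mixed}, gives $\E\sqrt Y\gtrsim\eps^2\ge\eps^{10}$.
\end{proof}

\subsection{The Dependence on the Number of Voters Is Optimal}

\begin{proposition}\label{prop:tight}
Already for $m=4$, $k=2$, and a constant $\eps>0$, none of the four rates $n^{-1/2}$ and $n^{-1}$ in Theorem~\ref{thm:one} and $n^{-1}$ and $n^{-2}$ in Theorem~\ref{thm:two} can be improved, even if manipulators may cast arbitrary votes.
\end{proposition}
\begin{proof}
By Corollary~\ref{cor:fair}, $2$-Bloc with lexicographic tie-breaking attains the first rate. For the second, apply this rule to the first two votes only. Then at most two voters can manipulate. By Corollary~\ref{cor:fair}, the rule is not decomposable for $n=2$. Its distance from the decomposable rules does not decrease with $n$, because fixing votes in a decomposable rule leaves a decomposable rule.

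For the third rate, take the library's two majority duels with $n$ odd. No voter can manipulate alone. A manipulation by two voters must overturn both duels, since those who gain from overturning just one already support its new winner. So both margins must be at most $4$. The margins are independent, and this has probability $O(1/n)$. For the fourth rate, let voter $1$ pick her favorite from one duel and voter $2$ his favorite from the other. Then $\{1,2\}$ is the only pair that can contain a manipulating coalition. For $n\ge3$, each of these two rules has four equally likely outcomes and constant distance from all one-voter rules. Hence it has constant distance from all degenerate rules.
\end{proof}

\section{Conclusion}\label{sec:concl}

\begin{table}[ht]
\centering
\caption{Lower bounds on the probability of manipulation by swaps, up to factors $m^{O(1)}$, for deterministic rules and independent uniform additive utilities. The dependence on $n$ is optimal in each row (Proposition~\ref{prop:tight}).}
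\label{tab:results}
\medskip
\begin{tabular}{llll}
\toprule
rule is $\eps$-far from & manipulators & probability & reference\\
\midrule
decomposable rules & some voter & $\eps^5/\sqrt n$ & Thm.~\ref{thm:one}\\
decomposable rules & a random voter & $\eps^5/n$ & Thm.~\ref{thm:one}\\
degenerate rules & one or both of some pair & $\eps^{10}/n$ & Thm.~\ref{thm:two}\\
degenerate rules & one or both of a random pair & $\eps^{10}/n^2$ & Thm.~\ref{thm:two}\\
\bottomrule
\end{tabular}
\end{table}

Multiwinner elections offer one way to avoid manipulation that single-winner elections lack: the decision can be cut into independent pieces. Theorem~\ref{thm:one} shows that, in our model, this is the only additional way to make manipulation negligibly rare. Theorem~\ref{thm:two} shows that it fails against two voters, even if both insist on a strict gain and no payments are possible.

We have not optimized the exponents of $\eps$ and $m$. Our results concern ranked ballots, deterministic rules, and the impartial culture. A natural next question is whether bounds polynomial in $m$ persist when voters report their utilities. A two-way vote may then be held between two sets of candidates, so exponentially many comparisons take the place of the $m-1$ columns used here.

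\begin{thebibliography}{99}\small
\bibitem{BMN} S.~Barber\`a, J.~Mass\'o, and A.~Neme. Voting by committees under constraints. \emph{J. Econ. Theory} 122, 2005.
\bibitem{BTT} J.~Bartholdi, C.~Tovey, and M.~Trick. The computational difficulty of manipulating an election. \emph{Soc. Choice Welf.} 6, 1989.
\bibitem{Bor} C.~Borell. Positivity improving operators and hypercontractivity. \emph{Math. Z.} 180, 1982.
\bibitem{BKN} R.~Bredereck, A.~Kaczmarczyk, and R.~Niedermeier. On coalitional manipulation for multiwinner elections: Shortlisting. arXiv:1806.10460, 2018.
\bibitem{EKLM} R.~Eldan, G.~Kindler, N.~Lifshitz, and D.~Minzer. Isoperimetric inequalities made simpler. arXiv:2204.06686, 2022.
\bibitem{FKKN} E.~Friedgut, G.~Kalai, N.~Keller, and N.~Nisan. A quantitative version of the Gibbard--Satterthwaite theorem for three alternatives. \emph{SIAM J. Comput.} 40, 2011.
\bibitem{FKN} E.~Friedgut, G.~Kalai, and A.~Naor. Boolean functions whose Fourier transform is concentrated on the first two levels. \emph{Adv. Appl. Math.} 29, 2002.
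\bibitem{Gib73} A.~Gibbard. Manipulation of voting schemes: A general result. \emph{Econometrica} 41, 1973.
\bibitem{Gib77} A.~Gibbard. Manipulation of schemes that mix voting with chance. \emph{Econometrica} 45, 1977.
\bibitem{GHZ} Q.~Guo, Y.~Hu, and R.~Zhang. The geometry of coalition power: Majorization, lattices, and displacement in multiwinner elections. arXiv:2601.16723, 2026.
\bibitem{IKM} M.~Isaksson, G.~Kindler, and E.~Mossel. The geometry of manipulation: A quantitative proof of the Gibbard--Satterthwaite theorem. \emph{Combinatorica} 32, 2012.
\bibitem{KMS} S.~Khot, D.~Minzer, and M.~Safra. On monotonicity testing and Boolean isoperimetric-type theorems. \emph{SIAM J. Comput.} 47, 2018.
\bibitem{MPRZ} R.~Meir, A.~Procaccia, J.~Rosenschein, and A.~Zohar. Complexity of strategic behavior in multi-winner elections. \emph{J. Artif. Intell. Res.} 33, 2008.
\bibitem{Mos} E.~Mossel. A quantitative Arrow theorem. \emph{Probab. Theory Relat. Fields} 154, 2012.
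\bibitem{MR} E.~Mossel and M.~R\'acz. A quantitative Gibbard--Satterthwaite theorem without neutrality. \emph{Combinatorica} 35, 2015.
\bibitem{OZE} S.~Obraztsova, Y.~Zick, and E.~Elkind. On manipulation in multiwinner elections based on scoring rules. \emph{Proc. AAMAS}, 2013.
\bibitem{RC} Rows and columns: Gibbard's theorems on restricted domains. arXiv:2612.31716, 2026.
\bibitem{Sat} M.~Satterthwaite. Strategy-proofness and Arrow's conditions. \emph{J. Econ. Theory} 10, 1975.
\bibitem{Sto} K.~Stolarsky. The power and generalized logarithmic means. \emph{Amer. Math. Monthly} 87, 1980.
\bibitem{Tal} M.~Talagrand. Isoperimetry, logarithmic Sobolev inequalities on the discrete cube, and Margulis' graph connectivity theorem. \emph{Geom. Funct. Anal.} 3, 1993.
\bibitem{Wil} D.~Wilson. Mixing times of lozenge tiling and card shuffling Markov chains. \emph{Ann. Appl. Probab.} 14, 2004.
\end{thebibliography}

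\end{document}
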